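# Perforated Decision Policies: Strategic Effort Has First-Order Value Exactly When Costs Are Not Euclidean

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who publishes her policy can profit from the effort individuals spend on meeting it. When features are expensive to change, so that nobody can move farther than a small distance $r$, a threshold rule affects only the few individuals near the threshold. We ask whether another policy can make the whole population improve. To answer this, we first derive the exact term of order $r$ in the optimal utility, over all randomized policies and for every norm cost. Then, we show that this term vanishes for all populations if and only if the norm is Euclidean. For any other norm it is generically positive. It is attained by deterministic policies that cut a fine pattern of holes into the acceptance region, and monotonic policies attain none of it. For two features, we identify asymptotically optimal patterns: stripes under $\ell_1$ and $\ell_\infty$ costs and, at order $r^2$ with linear outcomes, a hexagonal lattice under Euclidean costs. Finally, for every $\ell_p$ cost, we compute the limiting share of the affordable improvement that can be induced when there are many equally important features. It is $0$ for $p=2$ and $1$ for $p\in\{1,\infty\}$.

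## 1 Introduction

Applicants for a loan or a job adapt to the criteria by which they are judged. Work on strategic classification began by treating this adaptation as gaming [2]. However, effort may also improve the applicants, and the decision maker then wants to encourage it [3].

Tsirtsis et al. [1] model this situation as a Stackelberg game. The decision maker commits to acceptance probabilities, individuals change their features at a cost, and her utility depends on the final outcomes of those she accepts. They show that optimal policies are NP-hard to find. They also show that, under outcome monotonic costs, it suffices to consider policies that favor higher outcomes. Their illustration and their credit card experiment use costs of a different kind: $\alpha$ times an $\ell_1$ distance and, essentially, $\alpha$ times an $\ell_\infty$ distance. In the experiment, they plot utility against $1/\alpha$. In this work, we ask: *what is the slope of the optimal utility at $1/\alpha=0$, and which policies achieve it?*

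One may expect the slope to be zero. Nobody moves farther than $r=1/\alpha$, and a threshold rule moves only an $O(r)$ fraction of the population, so it gains $O(r^2)$. Yet consider the following instance of the model in [1]. There are two integer features, the cost is $\alpha\|z-x\|_1$ with $\alpha<1$, everybody is worth accepting, and the outcome increases with both features. Accept exactly the feature values with $x_1\equiv x_2 \pmod 3$. Away from the border of the grid, a rejected individual can comply at equal cost by raising one feature or by lowering the other, and this tie is resolved upwards. Everybody is still accepted, and two thirds of the population improve.

We show that this effect depends neither on ties nor on the grid. It is governed by the shape of the cost. Working with real-valued features, an extension proposed in [1], we obtain the following results:

I. For every norm, we express the slope in terms of a *drift seminorm* $H$, the largest average displacement that projection onto a periodic set can produce (Theorem 1). Randomization adds nothing to the slope, and monotonic policies have slope zero (Proposition 2).

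II. Under Euclidean costs, we show that no policy gains more than $O(r^2)$. For two features and linear outcomes, we find the exact constant when everybody is worth accepting (Theorem 3).

III. We determine the directions in which $H$ vanishes. It vanishes identically only for Euclidean norms (Theorem 4).

IV. We compute $H$ for $\ell_1$ and $\ell_\infty$ costs in the plane (Theorem 5). For every $\ell_p$ cost, we give a bound on $H$ that becomes exact in high dimension (Theorem 6).

Besides [1], the closest work is that of Haghtalab et al. [4]. They maximize the improvement of a population over linear and linear threshold mechanisms under $\ell_2$ costs, and name $\ell_1$ costs as a direction for further study. Kleinberg and Raghavan [3] show that linear mechanisms suffice for a single agent, and later work designs linear classifiers that encourage improvement [5, 6]. In contrast, we optimize over all policies, and we find that threshold rules can miss all but a vanishing fraction of the gain. Nonlinear and randomized classifiers have been studied as defenses against gaming [7, 8], where the objective is accuracy.

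Our proofs borrow several standard ideas. Reducing to a homogeneous problem on a large cube follows high-resolution quantization [9], and writing best responses as gradients follows optimal transport [10]. That only inner product norms have a linear duality map is classical [11]. The planar inequality behind Theorem 3 follows from a formula of Edelsbrunner et al. [12], which we rederive.

## 2 Policies, Costs, and Gains

We use the model of [1] with features $x\in\mathbb R^d$. The population has a continuous, compactly supported density $P$. Accepting an individual with features $x$ yields the *margin*
$$w(x)=P(y=1\mid x)-\gamma\in(-1,1),$$
where $y$ is her label and $\gamma\in(0,1)$ is the cost of a positive decision. We assume that $w\in C^1(\mathbb R^d)$.

A policy is an upper semicontinuous function $\pi:\mathbb R^d\to[0,1]$ giving the probability of acceptance. Changing $x$ to $z$ costs $\alpha\|z-x\|$, where $\|\cdot\|$ is any norm, with dual norm $\|\cdot\|_*$. We call $r=1/\alpha\le1$ the *reach*. We call a norm *Euclidean* if it comes from an inner product, which includes all Mahalanobis norms.

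An individual's best response is
$$T(x)\in\operatorname*{argmax}_{z}\ \pi(z)-\|z-x\|/r ,$$
and it satisfies $\|T(x)-x\|\le r$. As in [1], ties are resolved in favor of the highest outcome. Our upper bounds hold for every measurable choice of best responses.

The utility of $\pi$ is
$$u(\pi)=\int P(x)\,\pi(T(x))\,w(T(x))\,dx .$$
If individuals cannot move, the optimal utility is $u_0=\int Pw^+$. We call $u(\pi)-u_0$ the *gain* of $\pi$, and we study
$$G(r)=\sup_\pi u(\pi)-u_0 .$$
Accepting the set $\{w\ge0\}$ shows that $G(r)\ge0$. Throughout, $\Lambda>0$ is an upper bound on $\|\nabla w\|_*$ within distance $1$ of the support of $P$.

As a benchmark, a decision maker who could dictate any affordable move to each individual would gain
$$r\int_{\{w>0\}}P\,\|\nabla w\|_*\,dx+o(r). \tag{1}$$

## 3 Problem Formulation

Our goal is to determine $G(r)$ as $r\to0$. At scale $r$, the population looks uniform and the margin looks linear. Moreover, rejecting a qualified individual loses a constant, whereas improving her gains only $O(r)$. This suggests looking for an acceptance set that everybody can reach and whose nearest points lie, on average, uphill.

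For a nonempty closed set $S$, let $\rho_S(x)$ be the distance from $x$ to $S$, and let
$$D_S(x;g)=\max\{g\cdot(z-x):\ z\in S,\ \|z-x\|=\rho_S(x)\}.$$
We call $S$ a *pattern* if it is invariant under a full-rank lattice of translations and $\rho_S\le1$ everywhere. Writing $\operatorname{avg}$ for the average over a period, we define
$$H(g)=\sup_{\text{patterns }S}\ \operatorname{avg}D_S(\cdot\,;g).$$

The function $H$ is a supremum of sublinear functions. It is nonnegative (take $S=\mathbb R^d$) and even (replace $S$ by $-S$). Thus $H$ is a seminorm, and $H(g)\le\|g\|_*$. The following theorem shows that it takes the place of the dual norm in Eq. 1 (proven in Appendix A.2).

**Theorem 1.** *For every norm, as $r\to0$,*
$$G(r)=r\int_{\{w>0\}}P(x)\,H(\nabla w(x))\,dx+o(r).$$
*This gain is attained, up to $o(r)$, by deterministic policies that accept almost every individual with $w(x)>0$ after her best response.*

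Call a policy *outcome monotonic* if $w(x)\le w(z)$ implies $\pi(x)\le\pi(z)$. Call it *feature monotonic* if, for each feature, it is either nondecreasing or nonincreasing in that feature. The first class contains the threshold rules of [1], and the second contains all halfspaces. Neither collects any of the first-order gain (proven in Appendix A.3).

**Proposition 2.** *For every norm, the supremum of the gain is $o(r)$ over outcome monotonic policies and $O(r^2)$ over feature monotonic policies, whenever that supremum is positive.*

**Remarks on tie-breaking.** Theorem 1 remains true under adversarial tie-breaking if we allow an arbitrarily small amount of randomness. Given an acceptance set $A\subseteq\{w\ge0\}$, use $\pi=(1-\delta(1-w))\mathbb 1_A$. An individual at distance less than $(1-2\delta)r$ from $A$ moves to some $z\in A$. This costs her at least as much as any nearest point $z'$, so $\pi(z)\ge\pi(z')$ and hence $w(z)\ge w(z')$. Now let $\delta\to0$.

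**Remarks on the burden on individuals.** The gain of a policy is at most $\Lambda\int P\|T-x\|$, which is $\Lambda r$ times the average cost that individuals pay. Suppose the integral in Theorem 1 equals $I>0$. Then every policy that is optimal up to $o(r)$ imposes an average cost of at least $I/\Lambda-o(1)$. Thus, as features become harder to change, the decision maker's gain vanishes but the burden on individuals (cf. [13]) does not.

## 4 Euclidean Costs

Under the $\ell_2$ norm, the displacement to the nearest point of $S$ is $-\nabla\rho_S^2/2$. The gradient of a periodic function has average zero, so $H=0$. A quantitative version of this argument, extended to randomized policies, gives the following theorem (proven in Appendix A.4). Other Euclidean norms reduce to $\ell_2$ by a linear change of variables.

**Theorem 3.** *Let the norm be $\ell_2$, $P\in C^1$ and $w\in C^2$.*

*(a) If $\nabla w\ne0$ at every zero of $w$ in the support of $P$, then $G(r)=O(r^2)$.*

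*(b) If $d=2$ and $w$ is positive and affine, with gradient $g$, in a neighborhood of the support of $P$, then*
$$G(r)=\frac5{24}\,r^2\int(g\cdot\nabla P)^+\,dx+o(r^2).$$

The policy in (b) accepts every feature value where the density decreases in the direction of better outcomes. Where the density increases, it accepts only patches of a hexagonal lattice with spacing $\sqrt3\,r$, together with the borders of the patches.

## 5 General Norm Costs

Next, we show that Euclidean norms are the only ones for which this cancellation always occurs (proven in Appendix A.5).

**Theorem 4.** *Let $\|g\|_*=1$. Then $H(g)=0$ if and only if there is a vector $e$ with $g\cdot e=1$ such that*
$$\|v+te\|^2=\|v\|^2+t^2\qquad\text{for all }t\in\mathbb R\text{ and all }v\text{ with }g\cdot v=0. \tag{2}$$
*Moreover, $H\equiv0$ if and only if the norm is Euclidean.*

The zeros of a seminorm form a linear subspace. Hence, for any non-Euclidean norm, $G(r)=\Theta(r)$ unless $\nabla w$ lies in one fixed proper subspace for almost all qualified individuals. Outside this degenerate case, Proposition 2 shows that monotonic policies obtain at most a vanishing fraction of the optimal gain.

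**Simplicial holes suffice.** The proof cuts a simplex out of the acceptance region. Each individual inside leaves through the nearest facet. The facet normals, weighted by the total distance traveled to each facet, always cancel. However, individuals travel in the cheapest direction, and this is a nonlinear function of the normal unless the norm is Euclidean. For a suitable simplex, the displacements therefore fail to cancel. For strictly convex norms, almost no individual faces a tie.

## 6 $\ell_p$ Costs

**Two features.** For the two norms that appear in [1], the planar problem has a closed-form solution (proven in Appendix A.6).

**Theorem 5.** *Let $d=2$. For the $\ell_1$ norm, $H(g)=\frac14\|g\|_1$. For the $\ell_\infty$ norm, $H(g)=\frac12\|g\|_\infty$. In both cases, equally spaced parallel lines form an optimal pattern.*

In particular, for the cost in Figure 1 of [1],
$$G(r)=\frac r4\int_{\{w>0\}}P\,\big(|\partial_1w|+|\partial_2w|\big)\,dx+o(r).$$
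This is between a quarter and a half of the benchmark in Eq. 1. Where both features help, it is achieved by accepting a qualified applicant only if $x_1-x_2\in2r\mathbb Z$. To first order, no policy beats this continuous version of the example in Section 1.

**Many features.** Let $\kappa_1=\kappa_\infty=1$ and, for $1<p<\infty$, let
$$\kappa_p=\sup_{t>0}\ \frac{t^{p-1}-t}{(t+t^p)^{1-1/p}\,(1+t)^{1/p}}. \tag{3}$$
Then $\kappa_2=0$, $\kappa_p>0$ for $p\ne2$ and, for example, $\kappa_3\approx0.43$. Writing $\mathbf 1=(1,\dots,1)$, we have the following theorem (proven in Appendix A.7).

**Theorem 6.** *Let the norm be $\ell_p$ with $1\le p\le\infty$. Then $H(g)\le\kappa_p\|g\|_*$ for all $d$ and $g$, and*
$$\lim_{d\to\infty}H(\mathbf 1)/\|\mathbf 1\|_*=\kappa_p .$$

Note that we let $r\to0$ before $d\to\infty$. In this regime, with equally important features and $\ell_1$ or $\ell_\infty$ costs, a single public policy does almost as well as dictating each individual's move.

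## 7 Conclusions

We have determined the first-order value of strategic effort under every norm cost. It is zero for Euclidean costs. For all other norms it is generically positive, but only non-monotonic policies collect it. Thus, the Euclidean costs that are common in this literature are an exceptional case, and conclusions drawn from them about simple policies need not carry over to other norms.

Our results are asymptotic and assume exact best responses to a known cost. It would be useful to know how much of the gain survives when individuals respond noisily or differ in their reach. We also have no closed form for $H$ under $\ell_1$ or $\ell_\infty$ costs in a fixed dimension $d\ge3$. Finally, Theorem 3(b) leaves open the exact second-order contribution of individuals near $\{w=0\}$, for whom randomization may matter.

## A Proofs

### A.1 Preliminaries

For a policy $\pi$, let $\beta=1-\pi\circ T$ be the final rejection probability, and let
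$$s(x)=\min_z\{\|z-x\|+r(1-\pi(z))\}=\|T(x)-x\|+r\beta(x).$$
The function $s$ is $1$-Lipschitz and takes values in $[0,r]$. It decreases at unit rate along the segment from $x$ to $T(x)$. Hence $\|\nabla s(x)\|_*=1$ for almost every $x$ with $T(x)\ne x$.

In the same way, $\|\nabla\rho_S\|_*=1$ almost everywhere outside $S$. The gradient of a Lipschitz function vanishes almost everywhere on each level set, so $\{\rho_S=1\}$ is a null set.

We also use the *envelope identity*. If $f=\min_zf_z$ and $z$ attains the minimum at $x$, then any two-sided directional derivative at $x$ that exists for both $f$ and $f_z$ is the same for both. This holds because $f_z-f$ has a minimum at $x$.

Below, $Q=[0,L]^d$.

**Lemma 7.** *Let $S$ be closed with $\rho_S\le1$ on $Q$. Then $S^Q=((S\cap Q)\cup\partial Q)+L\mathbb Z^d$ is a pattern, and the points of $S^Q$ nearest to any $x\in Q$ lie in $Q$. For all but an $O(1/L)$ fraction of $x\in Q$, the nearest points in $S^Q$ and in $S$ coincide. In particular,*
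$$L^{-d}\int_QD_S(x;g)\,dx\le H(g)+O(\|g\|_*/L),$$
*where the implied constants depend only on the norm.*

*Proof.* A segment from $x\in Q$ to a point outside $Q$ first meets $\partial Q$. This gives the first two claims. If $x$ is at distance more than $1$ from $\partial Q$, then $S$ and $S^Q$ agree on the closed unit ball around $x$. The last claim follows because $|D_S|$ and $|D_{S^Q}|$ are at most $\|g\|_*$ on $Q$. ∎

**Lemma 8.** *Let $r=1$ and let $\pi_n$ be policies with $\int_Q\beta_n\to0$. There are a subsequence and a closed set $S$, with $\rho_S\le1$ on $Q$, such that the following holds for almost every $x\in Q$: $\beta_n(x)\to0$, and every limit point of $T_n(x)$ is a point of $S$ nearest to $x$.*

*Proof.* Pass to a subsequence with $\int_Q\beta_n\le4^{-n}$. By Markov's inequality and the Borel–Cantelli lemma, almost every $x\in Q$ satisfies $\beta_n(x)\le2^{-n}$ for all large $n$. For such $x$ and $n$, the point $T_n(x)$ lies in the compact set
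$$S_n=\{z:\ \pi_n(z)\ge1-2^{-n},\ \operatorname{dist}(z,Q)\le1\}.$$
Since $T_n(x)$ is a best response,
$$\|T_n(x)-x\|\le\min\{1,\ \rho_{S_n}(x)+2^{-n}\}.$$
Along a further subsequence, $S_n$ converges to a compact set $S$ in the Hausdorff metric. Every limit point $z$ of $T_n(x)$ then lies in $S$ and satisfies $\|z-x\|\le\min\{1,\rho_S(x)\}$. By continuity, $\rho_S\le1$ on all of $Q$. ∎

### A.2 Proof of Theorem 1

**Lower bound.** Fix $\epsilon>0$ and a finite $\epsilon$-net $\{g_j\}$ of $\{g:\|g\|_*\le\Lambda\}$. Choose patterns $S_j$ with $\operatorname{avg}D_{S_j}(\cdot\,;g_j)\ge H(g_j)-\epsilon$. By Lemma 7, for $L$ large enough, $\operatorname{avg}D_{S_j^Q}(\cdot\,;g_j)\ge H(g_j)-2\epsilon$ for all $j$.

Tile $\mathbb R^d$ with closed cubes of side $rL$. Call a cube *active* if it meets the support of $P$ and $w>0$ on it. In each active cube, choose $g_j$ within $\epsilon$ of the value of $\nabla w$ at a point of the support, and accept only the copy of $S_j^Q\cap Q$ scaled by $r$. Elsewhere, accept exactly where $w\ge0$. The acceptance set is closed and contained in $\{w\ge0\}$.

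An individual outside the active cubes contributes at least $w(x)^+$. Almost every individual in an active cube is at distance less than $r$ from the acceptance set. She therefore moves to a nearest accepted point with the highest margin.

Since $\nabla w$ is uniformly continuous on compact sets, the average of $w(T(x))-w(x)$ over an active cube is at least $r(H(\nabla w)-4\epsilon-o(1))$. Here, $\nabla w$ may be evaluated anywhere in the cube, and the error is uniform over cubes. The density $P$ is uniformly continuous, and the active cubes exhaust $\{w>0,\,P>0\}$. Hence,
$$\liminf_{r\to0}G(r)/r\ge\int_{\{w>0\}}PH(\nabla w)\,dx-4\epsilon .$$

**Upper bound.** Take any $r_n\to0$ and any policies $\pi_n$. Let
$$f_n=\frac{\pi_n(T_n)\,w(T_n)-w^+}{r_n},\qquad F_n(x_0)=L^{-d}\int_Q(Pf_n)(x_0+r_n\xi)\,d\xi .$$
By Fubini's theorem, the gain of $\pi_n$ is $r_n\int F_n$. The functions $F_n$ are at most $\Lambda\max P$ and vanish outside a fixed compact set. By the reverse Fatou lemma, it suffices to show that, for almost every $x_0$,
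$$\limsup_nF_n(x_0)\le P(x_0)\,\mathbb 1[w(x_0)>0]\,\big(H(\nabla w(x_0))+O(\Lambda/L)\big), \tag{4}$$
and then to let $L\to\infty$.

The left side of Eq. 4 is at most $0$ if $P(x_0)=0$, if $w(x_0)<0$, or if $\nabla w(x_0)=0$. The set $\{w=0,\ \nabla w\ne0\}$ is null. So assume that $P(x_0)>0$, that $w(x_0)>0$, and that the left side is positive. Pass to a subsequence attaining it.

Let $g=\nabla w(x_0)$. In the coordinates $\xi=(x-x_0)/r_n$, the reach is $1$. Using $\pi(T)w(T)=w(T)-\beta w(T)$ and writing $T_n$ and $\beta_n$ in these coordinates, we get
$$F_n(x_0)\le P(x_0)L^{-d}\int_Q\Big[g\cdot(T_n(\xi)-\xi)-\frac{w(x_0)}{4r_n}\beta_n(\xi)\Big]d\xi+o(1).$$
The first term in the brackets is bounded, so $\int_Q\beta_n=O(r_n)$. Lemma 8 gives a subsequence and a set $S$ such that $\limsup_n g\cdot(T_n(\xi)-\xi)\le D_S(\xi;g)$ almost everywhere. Eq. 4 now follows from the reverse Fatou lemma and Lemma 7. ∎

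### A.3 Proof of Proposition 2

Let $B$ be the set of $x$ in the support of $P$ with $w(T(x))>w(x)$. Every other individual contributes at most $w(x)^+$. Therefore,
$$u(\pi)-u_0\le\int_BP\,(w(T)-w)\le r\int_BP\,\|\nabla w\|_*+o(r), \tag{5}$$
uniformly in $\pi$.

Suppose $\pi$ is outcome monotonic, so that $\pi=f\circ w$ with $f$ nondecreasing and valued in $[0,1]$. For $x\in B$, the interval $[w(x),w(T(x))]$ has length at most
$$\Lambda\|T(x)-x\|\le\Lambda r\,\big(f(w(T(x)))-f(w(x))\big).$$
Any disjoint family of such intervals thus has total length at most $\Lambda r$. By the Vitali covering lemma, $w(B)$ lies in a set of measure at most $5\Lambda r$. By the coarea formula, the image under $w$ of the finite measure $P\|\nabla w\|_*\,dx$ is absolutely continuous. Hence the last integral in Eq. 5 is $o(1)$, uniformly in $\pi$.

Suppose instead that $\pi$ is feature monotonic. Then $s(x)=\min_v\{\|v\|+r(1-\pi(x+v))\}$ is also monotonic in each feature. Since $0\le s\le r$, the integral of $\|\nabla s\|_*$ over a fixed box containing the support is $O(r)$. As $\|\nabla s\|_*=1$ almost everywhere on $B$, the set $B$ has measure $O(r)$. The first inequality in Eq. 5 then bounds the gain by $O(r^2)$. ∎

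### A.4 Proof of Theorem 3

By the envelope identity, almost everywhere,
$$T-x=-\|T-x\|\nabla s=-\nabla(s^2/2)+r\beta\nabla s .$$
We have $\pi(T)w(T)=w(T)-\beta w(T)$ and $w(T)\ge w-\Lambda r$. Taylor's theorem then gives, almost everywhere on the support of $P$,
$$\pi(T)w(T)-w\le-\nabla w\cdot\nabla(s^2/2)-\beta\,(w-2\Lambda r)+Cr^2, \tag{6}$$
where $C$ bounds the Hessian of $w$ near the support.

**Part (a).** By the assumption on $\nabla w$, the set $\{|w|\le3\Lambda r\}$ has probability $O(r)$. Define the cutoff
$$\chi=\min\{1,\ (w/(\Lambda r)-2)^+\}.$$
The quantity $\Gamma=\pi(T)w(T)-w^+$ is at most $\Lambda r$, and it is at most $0$ where $w\le-\Lambda r$. Hence $\int P(1-\chi)\Gamma\le O(r^2)$.

Where $\chi>0$, we have $w>2\Lambda r$. Eq. 6 and integration by parts therefore give
$$\int P\chi\Gamma\le\int\frac{s^2}2\operatorname{div}(\chi P\nabla w)+Cr^2 .$$
The gradient of $\chi$ is $O(1/r)$ and vanishes outside $\{|w|\le3\Lambda r\}$, so $\int|\operatorname{div}(\chi P\nabla w)|=O(1)$. Since $s\le r$, the gain is at most $O(r^2)$, uniformly in $\pi$.

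For part (b), we need the following consequence of the signed decomposition in [12].

**Lemma 9.** *Every pattern in the Euclidean plane satisfies $\operatorname{avg}\rho_S^2\le5/12$. Equality holds for the hexagonal lattice with spacing $\sqrt3$.*

*Proof.* For each $\epsilon>0$, the pattern has a discrete periodic subset with $\rho\le1+\epsilon$, and deleting points only increases $\rho$. By scaling, we may therefore assume that $S$ is discrete. Take a periodic Delaunay triangulation. Its circumradii are at most $1$.

Consider a Delaunay edge of length $2h$. Let its two triangles have circumradii $R,R'$ and opposite angles $A,A'$. The dual Voronoi edge runs along the bisector from the signed position $-R'\cos A'$ to $R\cos A$. Joining it to each endpoint of the Delaunay edge gives two triangles, and all such triangles tile the plane. On each of the two,
$$\int\rho_S^2=m(h,R\cos A)+m(h,R'\cos A'),\qquad m(h,t)=\frac{h^3t}4+\frac{ht^3}{12}.$$

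Now group these terms by Delaunay triangle. A triangle $\Delta$ with circumradius $R$ and angles $A_1,A_2,A_3$ contributes
$$\sum_j2m(R\sin A_j,R\cos A_j)=\frac{R^4}{24}\sum_j(4\sin2A_j-\sin4A_j)=\frac{R^2}3\Big(1+2\prod_j\cos A_j\Big)|\Delta| .$$
Here, we used $|\Delta|=\frac{R^2}2\sum_j\sin2A_j$ and $\sum_j\sin4A_j=-8\prod_j\cos A_j\sum_j\sin2A_j$. Finally, $\prod_j\cos A_j\le1/8$, with equality for equilateral triangles. ∎

**Part (b).** Let $\mu=(g\cdot\nabla P)^+$. For small $r$, we may take $C=0$, and $w-2\Lambda r\ge c>0$ on the support of $P$. By Eq. 6,
$$\frac{u(\pi)-u_0}{r^2}\le\int\Big[\frac\mu2\Big(\frac sr\Big)^2-\frac c{r^2}P\beta\Big].$$

Take $r_n\to0$ and policies $\pi_n$. As in Appendix A.2, average the integrand over $x_0+r_nQ$ and consider the limit superior. If it is positive, then $\mu(x_0)>0$. This implies $P(x_0)>0$, since $\nabla P$ vanishes at the zeros of $P$. Along a subsequence attaining the limit superior, we therefore have $\int_Q\beta_n=O(r_n^2)$.

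Lemma 8 then gives a set $S$ with
$$s_n/r_n=\|T_n(\xi)-\xi\|+\beta_n(\xi)\to\rho_S(\xi)$$
almost everywhere. By Lemmas 7 and 9, the limit superior is at most $\mu(x_0)(5/24+O(1/L))$. The upper bound follows from the reverse Fatou lemma as $L\to\infty$.

For the lower bound, let $S$ be the hexagonal lattice of Lemma 9, and tile the plane with squares of side $rL$. In each square contained in $\{\mu>0\}$, accept only the scaled copy of $S^Q\cap Q$. Accept everything else. Then $\beta=0$ almost everywhere, Eq. 6 is an equality, and $s=0$ outside these squares. The gain is
$$\int\mu s^2/2\ \ge\ r^2\big(5/24-O(1/L)\big)\int\mu-o(r^2).\qquad∎$$

### A.5 Proof of Theorem 4

**Sufficiency.** Assume Eq. 2. For any $z$, the function $x\mapsto\|z-x\|^2/2$ has derivative $-g\cdot(z-x)$ in the direction $e$. By the envelope identity, $D_S(x;g)=-\partial_e(\rho_S^2/2)(x)$ almost everywhere, and this has average zero. A Euclidean norm satisfies Eq. 2 for every $g$. This also settles the case $d=1$.

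**Necessity.** Let $d\ge2$ and $H(g)=0$. The convex function $F=\frac12\|\cdot\|_*^2$ has subdifferential
$$\partial F(a)=\{v:\ \|v\|=\|a\|_*,\ a\cdot v=\|a\|_*^2\}.$$
Let $\phi(a)=\max\{g\cdot v:v\in\partial F(a)\}$ be the one-sided derivative of $F$ at $a$ in the direction $g$. The function $\phi$ is positively homogeneous and upper semicontinuous. Since $\partial F(-a)=-\partial F(a)$, it satisfies
$$\phi(a)+\phi(-a)\ge0. \tag{7}$$

Take vectors $a_0,\dots,a_d$ that span $\mathbb R^d$ and sum to zero. Up to scale, this is their only linear relation. Let $\nu_k=a_k/\|a_k\|_*$, and consider the open simplex
$$\Omega=\{x:\ \nu_k\cdot x<1\text{ for all }k\}.$$
For $x\in\Omega$, the distance to the complement is $\rho(x)=1-\max_k\nu_k\cdot x\le1$. Hence, removing widely spaced periodic copies of $\Omega$ from $\mathbb R^d$ leaves a pattern $S$.

Let $\Omega_k$ be the part of $\Omega$ where $k$ is the unique maximizer. The points of $S$ nearest to $x\in\Omega_k$ are $x+\rho(x)v$ with $v\in\partial F(\nu_k)$. Thus $D_S(x;g)=\rho(x)\phi(\nu_k)$ on $\Omega_k$.

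Let $m_k=\int_{\Omega_k}\rho$. Since $\rho$ vanishes on $\partial\Omega$,
$$0=-\int_\Omega\nabla(\rho^2/2)=\sum_km_k\nu_k .$$
Therefore $m_k=c\|a_k\|_*$ for some $c>0$, and
$$\int_\Omega D_S(x;g)\,dx=c\sum_k\phi(a_k).$$

As $H(g)=0$, we get $\sum_k\phi(a_k)\le0$. The same argument gives $\sum_k\phi(-a_k)\le0$. By Eq. 7, both sums vanish and $\phi(-a_k)=-\phi(a_k)$ for each $k$. Every nonzero vector belongs to some such tuple, so $\phi$ is odd. Being odd and upper semicontinuous, it is continuous.

By density, $\sum_k\phi(a_k)=0$ for every tuple that sums to zero. Taking $(a,b,-a-b,0,\dots,0)$ shows that $\phi$ is additive, hence linear. Write $\phi(a)=a\cdot e$, so that $g\cdot e=\phi(g)=1$. Integrating in the direction $g$ yields
$$F(a+tg)=F(a)+t\,a\cdot e+t^2/2 . \tag{8}$$

The Legendre transform of $F$ is $\frac12\|\cdot\|^2$. So, for $g\cdot v=0$,
$$\tfrac12\|v+te\|^2=\sup_{a\cdot e=0,\ \tau\in\mathbb R}\big[a\cdot v+\tau t-F(a)-\tau^2/2\big]=\tfrac12\|v\|^2+\tfrac12t^2,$$
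which is Eq. 2.

Finally, if $H\equiv0$, then Eq. 8 gives $F(a+b)+F(a-b)=2F(a)+2F(b)$ for all $a$ and $b$. This is the parallelogram law, so the dual norm is Euclidean, and hence so is the norm. ∎

### A.6 Proof of Theorem 5

**Upper bound for $\ell_1$.** Fix a pattern $S$ and a point $x$. The function $f(t)=\rho_S(x+te_1)$ is $1$-Lipschitz with values in $[0,1]$. Call a maximal nondegenerate interval on which $f$ has slope $-1$ a *descent*. Every descent has length at most $1$.

Suppose that moving from $x+te_1$ to one of its nearest points raises the first coordinate by $h>0$. Then $f(t+h)\le f(t)-h$, so $[t,t+h]$ lies in a descent. Consequently, within a descent, $D_S(x+te_1;e_1)$ is at most the distance from $t$ to the right endpoint. Outside the descents, it is at most $0$. A descent of length $\ell$ thus contributes at most $\ell^2/2\le\ell/2$ to the integral of $D_S$.

If descents cover measure $m$ of $[0,L]$, then $-1\le f(L)-f(0)\le L-2m$. Hence
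$$\int_0^LD_S(x+te_1;e_1)\,dt\le L/4+O(1),$$
and $H(e_1)\le1/4$. By symmetry, $H(e_2)\le1/4$. Since $H$ is a seminorm, $H(g)\le\|g\|_1/4$.

**Lower bound for $\ell_1$.** After reflecting coordinates, assume $g_1,g_2\ge0$. Take $S=\{x:x_1-x_2\in2\mathbb Z\}$, so that $\rho_S(x)=\operatorname{dist}(x_1-x_2,2\mathbb Z)$. Half of all points have $x+\rho_S(x)e_1$ as a nearest point, and the other half have $x+\rho_S(x)e_2$. On each half, $\rho_S$ has average $1/2$. Therefore $H(g)\ge(g_1+g_2)/4$.

**The $\ell_\infty$ norm.** The map $x\mapsto\frac12(x_1+x_2,\ x_1-x_2)$ is an isometry from $\ell_\infty$ to $\ell_1$. It carries $g$ to $(g_1+g_2,\ g_1-g_2)$, whose $\ell_1$ norm is $2\|g\|_\infty$. ∎

### A.7 Proof of Theorem 6

**Upper bound.** For $p\in\{1,\infty\}$, the bound is just $H(g)\le\|g\|_*$. Let $1<p<\infty$, let $q=p/(p-1)$, and let $\sigma(t)=|t|^{p-1}\operatorname{sgn}t$. Call a bounded random variable $Z$ *balanced* if $\mathbb E\sigma(Z)=0$.

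Up to positive scaling, a balanced variable with exactly two values takes the values $1$ and $-t$, with probabilities proportional to $t^{p-1}$ and $1$. For such a variable, $\mathbb EZ/(\mathbb E|Z|^p)^{1/p}$ is the ratio in Eq. 3. Moreover, every centered law is a mixture of centered laws on at most two points, as in the Skorokhod embedding. Applying this to $\sigma(Z)$ and to $\sigma(-Z)$, and using Jensen's inequality, we find that every balanced $Z$ satisfies
$$|\mathbb EZ|\le\kappa_p(\mathbb E|Z|^p)^{1/p}.$$

Now let $x$ be uniform on a period of a pattern $S$, and let $(Z_1,\dots,Z_d)$ be its displacement to a nearest point. By the envelope identity, $\partial_i\rho_S^p=-p\,\sigma(Z_i)$ almost everywhere. So the displacement is almost surely unique, and each $Z_i$ is balanced. By Hölder's inequality,
$$\operatorname{avg}D_S(\cdot\,;g)\le\kappa_p\sum_i|g_i|(\mathbb E|Z_i|^p)^{1/p}\le\kappa_p\|g\|_q .$$

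**Lower bound for $1<p<\infty$.** The idea is to reject a band of values of a periodic score, positioned so that almost everybody leaves through its upper side.

The ratio $H(\mathbf 1)/\|\mathbf 1\|_*$ does not change when the norm is rescaled. So we use
$$\|z\|=\Big(\frac1d\sum_i|z_i|^p\Big)^{1/p},\qquad[\nu,z]=\frac1d\sum_i\nu_iz_i .$$
The functional $[\mathbf 1,\cdot\,]$ then has dual norm $1$.

Let $Z$ be balanced with $\mathbb E|Z|^p=1$, taking the value $a>0$ with probability $\theta$ and the value $-b<0$ otherwise. It suffices to find, for all large $d$, patterns whose average displacement along $[\mathbf 1,\cdot\,]$ is nearly $\mathbb EZ$.

Let $\psi:\mathbb R\to\mathbb R$ be continuous and $M$-periodic with mean zero, with slope $a^{p-1}$ on $(0,\theta M)$ and slope $-b^{p-1}$ on $(\theta M,M)$. It exists because $Z$ is balanced. Define
$$\Psi(x)=\frac1d\sum_i\psi(x_i),\qquad \nu_i=\psi'(x_i),\qquad v_i=\sigma^{-1}(\nu_i).$$
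For $x$ uniform on $[0,M]^d$, the $v_i$ are independent copies of $Z$. Put $\hat v=v/\|v\|$ and $\hat\nu=\nu/\|v\|^{p-1}$. Then $[\hat\nu,\cdot\,]$ has dual norm $1$ and $[\hat\nu,\hat v]=1$.

Fix $0<\epsilon<1/3$. We claim that, for $M$ large and then for all large $d$, there is a periodic set $X$ of density at least $1-\epsilon$ such that every $x\in X$ satisfies
$$[\mathbf 1,\hat v]\ge\mathbb EZ-\epsilon\qquad\text{and}\qquad|\Psi(x+z)-[\hat\nu,z]|\le\epsilon\ \text{ for all }\|z\|\le4. \tag{9}$$

To see this, note that $\Psi(x)\to0$, $\|v\|\to1$ and $[\mathbf 1,v]\to\mathbb EZ$ in probability as $d\to\infty$. With probability tending to one, at most a fraction $5/\sqrt M$ of the $x_i$ lie within $\sqrt M$ of a kink of $\psi$. If $\|z\|\le4$, at most a fraction $4/\sqrt M$ of the $z_i$ exceed $\sqrt M$ in absolute value.

The error $\psi(x_i+z_i)-\psi(x_i)-\nu_iz_i$ vanishes on all the remaining coordinates. On any coordinate, it is at most $2K|z_i|$ in absolute value, where $K=\max(a,b)^{p-1}$. By Hölder's inequality,
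$$|\Psi(x+z)-\Psi(x)-[\nu,z]|\le8K(9/\sqrt M)^{1/q},$$
which proves the claim.

Let $S$ be the complement of the open periodic set
$$\Omega=\{x':\ \operatorname{dist}(x',X)<2,\ \ -1-3\epsilon<\Psi(x')<1\}.$$
Given $x'\in\Omega$, pick $x\in X$ within distance $2$, together with its vector $\hat v$. By Eq. 9, the values of $\Psi$ at the two points $x'\pm(1+3\epsilon)\hat v$ differ by at least $2+4\epsilon$. One of these points therefore lies in $S$, so $\rho_S\le1+3\epsilon$ everywhere.

Now let $x\in X$, and let $x+z$ be a nearest point of $S$. By Eq. 9, $\Psi(x+(1+\epsilon)\hat v)\ge1$, so $\|z\|\le1+\epsilon$. It follows that $\operatorname{dist}(x+z,X)<2$ and $\Psi(x+z)\ge-1-2\epsilon$. Since $x+z\notin\Omega$, we must have $\Psi(x+z)\ge1$, and thus $[\hat\nu,z]\ge1-\epsilon$.

Hence $\|z+\hat v\|\ge2-\epsilon$. By the uniform convexity of $L^p$ [14], $\|z-\hat v\|\le\omega(\epsilon)$, where $\omega$ does not depend on $d$ and tends to $0$ with $\epsilon$. So $[\mathbf 1,z]\ge\mathbb EZ-\epsilon-\omega(\epsilon)$ for $x\in X$, while $[\mathbf 1,z]\ge-2$ for every other $x$. The set $S/(1+3\epsilon)$ is a pattern, and letting $\epsilon\to0$ completes this case.

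**Lower bound for $p=1$.** We return to the usual norm, for which $\|\mathbf 1\|_*=1$. Let $h=d^{-3/4}$. Let $\psi$ be continuous and $3h$-periodic with mean zero, with slope $1$ on $(0,h)$ and slope $-1/2$ on $(h,3h)$. Let $\tau(t)$ be the distance from $t$ to the nearest interval on which $\psi$ decreases. Define the $1$-Lipschitz functions
$$\Psi(x)=\sum_i\psi(x_i),\qquad J(x)=\sum_i\tau(x_i).$$
For $x$ uniform on a period, both have variance at most $dh^2\to0$. Their means are $0$ and $dh/12\to\infty$, respectively.

From any $x$, and for any $0\le t\le J(x)$, one can raise or lower $\Psi$ by $t$ with a move of length $t$. Hence, for $0<\epsilon<1/3$, the complement $S$ of
$$\Omega=\{J>1,\ -1<\Psi<1-2\epsilon\}$$
is a pattern.

All but an $o(1)$ fraction of points satisfy $J(x)>2$ and $|\Psi(x)|<\epsilon$. For such a point, let $t=1-2\epsilon-\Psi(x)$, which lies in $(1-3\epsilon,\,1-\epsilon)$. A nearest point $x+z$ of $S$ has $\|z\|_1\le t$, so $J(x+z)>1$ and $\Psi(x+z)>-1$. Therefore,
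$$t\le\Psi(x+z)-\Psi(x)\le\sum_iz_i^++\tfrac12\sum_iz_i^- .$$
Together with $\|z\|_1\le t$, this forces $z\ge0$ and $\mathbf 1\cdot z=t>1-3\epsilon$. Thus $H(\mathbf 1)\ge1-3\epsilon-o(1)$.

**Lower bound for $p=\infty$.** Let $k=\lfloor\sqrt d\rfloor$ and $S=(2\mathbb Z)^k\times\mathbb R^{d-k}$. Then $\rho_S$ is distributed as the maximum of $k$ independent uniform variables on $[0,1]$, so its average is $k/(k+1)$. The displacement in each of the first $k$ coordinates has average zero. Each other coordinate can be raised by $\rho_S$ at no extra cost. Hence,
$$H(\mathbf 1)\ge(d-k)\frac{k}{k+1}=(1-o(1))\,\|\mathbf 1\|_*.\qquad∎$$
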